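# How much do the visible points of a quadratic constraint separate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** To cut off a point that violates a non-convex constraint, it suffices to underestimate the constraint function over a set containing the feasible points visible from that point. We ask which points can be cut off in this way.

For a quadratic constraint, the visible points lie in an explicit halfspace. We show that if the convex envelope over the part of the domain in this halfspace fails to cut off the point, then the point lies between two solutions of the constraint, both at distance at most $1+\sqrt{3/2}$ times the diameter of the domain. This holds in every dimension and every norm, and the constant is best possible. No finite constant exists for the original domain or for the bounding box of the visible points. For bilinear constraints, even all valid inequalities that omit some variable, taken together, do not suffice.

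A semidefinite relaxation of polynomial size gives the same guarantee over a box, with factor $O(\sqrt{\log n})$ in general and less than $2.82$ for bipartite bilinear constraints. We also show that the resulting bounds leave no gap on small nodes of a branch-and-bound tree, for nondegenerate problems with one quadratic constraint.

**Keywords:** Separation problem, Visible points, Convex envelope, Quadratic constraints, Mixed-integer nonlinear programming.

## 1 Introduction

Let $C\subseteq\mathbb R^n$ be compact and convex, let $S=\{x\in C: g(x)\le 0\}$, and let $\bar x\in C\setminus S$. Solvers for mixed-integer nonlinear programs (MINLPs) usually try to separate $\bar x$ from $S$ as follows.

> Find a convex underestimator of $g$ over $C$ that is positive at $\bar x$.

This convexifies the function rather than the set, and it can fail even when $S$ is convex.

Serrano [15] observed that $C$ may be replaced by any convex set containing the points of $S$ that are *visible* from $\bar x$. He described these points for quadratic $g$, and gave an example in which their bounding box yields a stronger cut. In that example $\bar x$ can already be cut off over $C$. Our subject is whether visibility separates *more points*, and how close it comes to separating all points outside $\operatorname{conv}S$. The answer depends on how the visible points are enclosed.

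**Example 1.** Let $g(x)=1-x_1x_2$, $C=[\frac12,2]^2$ and $\bar x=(t,t)$ with $\frac45\le t<1$. The set $S$ is convex and does not contain $\bar x$. The convex envelope of $g$ over $C$ is the McCormick underestimator [10], whose value at $\bar x$ is $2-\frac52t\le0$.

The visible points form the arc $x_1x_2=1$, $x_1+x_2\le 2/t$ in $C$. Its bounding box is $[1/r,r]^2$, where $r+1/r=2/t$. This box shrinks to a point as $t\to1$. Nevertheless, the envelope over it has value $2-t(r+1/r)=0$ at $\bar x$ for every $t$.

Now keep $C$ and add only the inequality $x_1+x_2\le 2/t$. Since $x_1+x_2\ge 1$ on $C$, the convex function
$$g(x)-\tfrac14(x_1+x_2-1)\left(\tfrac2t-x_1-x_2\right)$$
underestimates $g$ on the new domain. Its value at $\bar x$ is $\frac12(\frac1t-t)>0$. ∎

We will see that both the failure of the box and the success of the halfspace are general phenomena.

The convex hull of one quadratic constraint over a polytope is second-order cone representable, as shown by Santana and Dey [14]. Their formulation has exponential size, and optimizing over this set is NP-hard. The closest approximation result we know is due to Gu, Dey and Richard [7], who obtain a factor $4$ for separable bilinear constraints whose coefficients form a minimal cover. Their factor scales the relaxation. Ours enlarges the domain, in the manner of the approximate S-lemma [2], and applies to all quadratic constraints. Neither guarantee implies the other.

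Boland et al. [3] bound the gap between the McCormick relaxation and the envelopes of a bilinear function. We study the gap that remains once the envelope is known. Non-rectangular domains for single bilinear terms are used in [6, 11], and cuts for quadratic constraints that do not come from underestimators are developed in [12, 18]. We are not aware of an earlier guarantee for cuts obtained from visible points.

**Contributions.** We prove that the envelope over the polar halfspace separates exactly, up to an enlargement of the domain by a universal factor (Theorem 10), and that our factor is optimal (Theorem 11). No enlargement is needed for pseudoconvex constraints (Proposition 13). We identify the obstruction to boxes and other sparse domains (Theorem 14).

We apply these ideas to branch and bound (Theorem 16) and derive relaxations of polynomial size for general quadratic constraints (Theorem 18) and bipartite bilinear ones (Theorem 20).

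**Definitions and notation.** Except in Section 4.3,
$$g(x)=x^{\mathsf T}Qx+b^{\mathsf T}x+c,\qquad q(x)=x^{\mathsf T}Qx,\qquad F=\{x\in\mathbb R^n: g(x)\le0\},$$
with $Q$ symmetric. Thus $S=F\cap C$. The set $C-C=\{x-y:x,y\in C\}$ is convex and symmetric. We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$.

Random variables take finitely many values unless they are said to be Gaussian. The convex envelope of $g$ over a compact convex set $D$ is
$$\operatorname{vex}_D g(x)=\min\{\mathbb E\,g(X): X\in D,\ \mathbb EX=x\}.$$
By Carathéodory's theorem, the minimum is attained by a random vector with at most $n+2$ values.

## 2 Visible points and the polar halfspace

This section recalls what we need from [15] and introduces the two properties of $\bar x$ that we will compare. Throughout, $\bar x\in C$ and $g(\bar x)>0$.

**Definition 1.** A point $x\in S$ is *visible* from $\bar x$ if it is the only point of $S$ on the segment $[\bar x,x]$, see [4]. The set of these points is $V_S(\bar x)$. The *polar halfspace* of $\bar x$ is
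$$H(\bar x)=\{x: 2g(\bar x)+\langle\nabla g(\bar x),x-\bar x\rangle\ge0\}.$$
It is all of $\mathbb R^n$ when $\nabla g(\bar x)=0$.

**Proposition 2** ([15, Proposition 8 and Theorem 25]). *A linear inequality that holds on $V_S(\bar x)$ and is violated by $\bar x$ holds on $S$. Moreover,*
$$V_S(\bar x)=\{x\in C\cap H(\bar x): g(x)=0\}.$$

The point $\bar x$ lies in the interior of $H(\bar x)$. Hence the halfspace is not itself a cut, and it can only help by improving an underestimator.

**Definition 3.** Let $D$ be a compact convex set containing $\bar x$, and let $\lambda>0$.

1. The point $\bar x$ *survives over $D$* if $\operatorname{vex}_Dg(\bar x)\le0$. A random vector $X\in D$ with $\mathbb EX=\bar x$ and $\mathbb Eg(X)\le0$ is then called a *witness*.
2. The point $\bar x$ is *$\lambda$-flanked* if it lies on a segment whose endpoints are zeros of $g$ in $\bar x+\lambda(C-C)$.

Survival means that no convex underestimator over $D$ is positive at $\bar x$. The two zeros in the second part have distance at most $\lambda\operatorname{diam}C$ from $\bar x$, in every norm.

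**Proposition 4.** *The set*
$$T(\bar x)=\{x\in C\cap H(\bar x):\operatorname{vex}_{C\cap H(\bar x)}g(x)\le0\}$$
*is compact and convex. If $\bar x$ does not survive over $C\cap H(\bar x)$, then it can be strictly separated from $T(\bar x)$, and every inequality that does so is valid for $S$.*

*Proof.* Intersect the convex hull of the graph of $g$ over $C\cap H(\bar x)$ with $\mathbb R^n\times(-\infty,0]$. The result is compact and convex, and it projects onto $T(\bar x)$. By Proposition 2, $T(\bar x)$ contains $V_S(\bar x)$, and the validity claim follows from the same proposition. ∎

In proofs with a fixed $\bar x$, we translate $\bar x$ to the origin and divide $g$ by $g(\bar x)$. Then, for a linear form $u$,
$$\bar x=0,\qquad g(x)=1+2u(x)+q(x),\qquad H(\bar x)=\{x:u(x)\ge-1\}.\tag{1}$$

## 3 The strength of the restricted domains

### 3.1 Motivation

A flanked point lies in the convex hull of nearby solutions of the constraint. No cut valid for those solutions can remove it. We would like this to be the only reason for survival.

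**Question 5.** Is there a $\lambda$, independent of $n$, $g$ and $C$, such that every point $\bar x$ surviving over $C\cap H(\bar x)$ is $\lambda$-flanked? If so, what is the smallest one?

For the domain $C$, and for the bounding box of $V_S(\bar x)$, there is no such $\lambda$. Indeed, fix $\lambda$ and replace the domain in Example 1 by $C=[1/r,r]^2$, which is itself the bounding box. For $t$ close to $1$, the set $\bar x+\lambda(C-C)$ lies in the positive quadrant, where $F$ is convex. So $\bar x$ survives without being $\lambda$-flanked.

The polar halfspace is usually given by a dense inequality, which suggests a second question.

**Question 6.** Can sparse inequalities for $V_S(\bar x)$, such as those describing its two-dimensional projections, replace the polar halfspace?

The next example explains why we enlarge the domain by multiples of $C-C$ instead of dilating it from $\bar x$.

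**Example 2.** Let $g(x)=1-x^2$, $C=[-\varepsilon,1/\varepsilon]$ and $\bar x=0$, so that $H(\bar x)=\mathbb R$. The mean-zero variable on the endpoints of $C$ has second moment $1$ and is a witness. Yet $F\cap\lambda C\subseteq[1,\infty)$ whenever $\lambda<1/\varepsilon$. ∎

### 3.2 Preliminaries

We use the normalization (1). The first lemma bounds the concavity of $g$ at a point that is not flanked.

**Lemma 7.** *If $\bar x$ is not $\lambda$-flanked, then for all $t>0$ and $y\in t(C-C)$,*
$$-\lambda^2q(y)<t^2+2\lambda t\,|u(y)|.$$

*Proof.* Both points $\pm\lambda y/t$ lie in $\lambda(C-C)$. If $g$ were non-positive at both, then $g(0)=1$ and the intermediate value theorem would give two flanking zeros. So the larger of the two values is positive. That value is $1+2\lambda|u(y)|/t+\lambda^2q(y)/t^2$. ∎

Next we split a witness into a part in $\ker u$ and a part along one line. In matrix form, this is a rank-one reduction of the kind used by Sturm and Zhang [17].

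**Lemma 8.** *Let $X$ be a witness over $C\cap H(\bar x)$ and let $U=u(X)$. Then $\mathbb EU=0$, $U\ge-1$ and $\mathbb Eq(X)\le-1$. Suppose that $\sigma^2=\mathbb EU^2>0$, and put*
$$m=\mathbb EU_+=\mathbb EU_-,\qquad z=\mathbb E[UX],\qquad Z=X-\frac{U}{\sigma^2}z.$$
*Then:*

1. *$u(z)=\sigma^2$, $u(Z)=0$ and $\mathbb EZ=0$;*
2. *$\mathbb Eq(X)=\mathbb Eq(Z)+q(z)/\sigma^2$;*
3. *$z\in C$ and $z\in m(C-C)$.*

*Proof.* The first claims and part 1 follow from (1), linearity and $\mathbb EX=0$.

For part 2, expand $q(Z+Uz/\sigma^2)$. The mixed term has mean zero because $\mathbb E[UZ]=z-z=0$.

For part 3, write $z=\mathbb E[(1+U)X]$. The weights $1+U$ are non-negative and have mean one, so $z\in C$. Similarly, $z/m=\mathbb E[U_+X]/m-\mathbb E[U_-X]/m$ is a difference of two points of $C$. ∎

The following estimate is where visibility, in the form $U\ge-1$, enters the proof of the main theorem.

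**Lemma 9.** *Let $U$, $m$ and $\sigma$ be as in Lemma 8. Let $U'$ be an independent copy of $U$, and let $G=\mathbb E|U-U'|$. Then $0<m<1$ and*
$$\frac{mG+2m^2}{\sigma^2}\le4(1-m).$$

*Proof.* Let $p=\mathbb P(U>0)$. Both $p$ and $m$ are positive, as $U$ has mean zero and is not identically zero. Since $U\ge-1$, we have $m=\mathbb EU_-\le1-p<1$. Also, $m$ is the covariance of $U$ and the indicator of $\{U>0\}$, so the Cauchy–Schwarz inequality gives
$$m^2\le\sigma^2p(1-p).$$

Suppose $m\le\frac12$. Since $G\le2\mathbb E|U|=4m$, the expression to be bounded is at most $6m^2/\sigma^2\le\frac32\le4(1-m)$.

Suppose $m>\frac12$. Then $p\le1-m<\frac12$, so $p(1-p)\le m(1-m)$ and $m/\sigma^2\le1-m$. Furthermore, $|U-U'|\le(1+U)+(1+U')$ gives $G\le2$. The expression is therefore at most $4m/\sigma^2\le4(1-m)$. ∎

### 3.3 Results

The first two theorems answer Question 5. Let
$$\lambda_*=1+\sqrt{3/2}=2.2247\ldots,$$
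which is the positive solution of $\lambda^2=2\lambda+\frac12$.

**Theorem 10.** *Let $g$ be quadratic, let $C$ be compact and convex, and let $\bar x\in C$ satisfy $g(\bar x)>0$. If $\bar x$ survives over $C\cap H(\bar x)$, then $\bar x$ is $\lambda_*$-flanked.*

*Proof.* Write $\lambda=\lambda_*$ and suppose that $\bar x$ is not $\lambda$-flanked. Take a witness $X$ and use the notation of Lemmas 8 and 9.

If $U$ is identically zero, then $X\in C\subseteq C-C$ and Lemma 7 give $\lambda^2\le-\lambda^2\mathbb Eq(X)<1$, which is false. Hence $\sigma>0$.

Lemma 7 applied to $z\in m(C-C)$, where $u(z)=\sigma^2$, gives
$$-\lambda^2\frac{q(z)}{\sigma^2}<\frac{m^2}{\sigma^2}+2\lambda m.\tag{2}$$

To bound $\mathbb Eq(Z)$ we symmetrize, as in the usual proof of Jung's theorem. Let $(X',U',Z')$ be an independent copy of $(X,U,Z)$. Since $\mathbb EZ=0$, we have $\mathbb Eq(Z)=\frac12\mathbb Eq(Z-Z')$. Since $C-C$ is convex and symmetric,
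$$Z-Z'=(X-X')-\frac{U-U'}{\sigma^2}z\ \in\ \Big(1+\frac{m|U-U'|}{\sigma^2}\Big)(C-C).$$
We have $u(Z-Z')=0$ and $\mathbb E(U-U')^2=2\sigma^2$, so Lemma 7 yields
$$-\lambda^2\,\mathbb Eq(Z)<\frac12\,\mathbb E\Big(1+\frac{m|U-U'|}{\sigma^2}\Big)^2=\frac12+\frac{mG+m^2}{\sigma^2}.\tag{3}$$

Adding (2) and (3), and using Lemmas 8 and 9, we obtain
$$\lambda^2\le-\lambda^2\,\mathbb Eq(X)<\tfrac12+4(1-m)+2\lambda m\le\tfrac12+2\lambda.$$
The last step uses $\lambda\ge2$. This contradicts the definition of $\lambda_*$. ∎

The constant cannot be lowered, even if $C$ is a box and we allow convex combinations of more than two points.

**Theorem 11.** *For every $0<\lambda<\lambda_*$ there are a quadratic $g$, a box $C$ and a point $\bar x$ that survives over $C\cap H(\bar x)$ and satisfies*
$$\bar x\notin\operatorname{conv}\big(F\cap(\bar x+\lambda(C-C))\big).$$

*Proof.* We have $2/\lambda+1/(2\lambda^2)>1$. Choose $0<\theta<2/\lambda$ and $0<\kappa<1/(2\lambda^2)$ with $\theta+\kappa>1$. Then choose $\eta\in(0,1)$ and an integer $k\ge2$ with
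$$\theta(1-\eta)+\kappa(1-1/k)\ge1.$$
The box $C$ has the coordinates
$$t\in[-\eta,1-\eta],\qquad y_i\in\big[-\tfrac1k,1-\tfrac1k\big],\qquad w_I\in\big[-\tfrac{|I|}k,1-\tfrac{|I|}k\big],$$
for $i=1,\dots,k$ and $I\subseteq\{1,\dots,k\}$. For $M>0$, define
$$g=1+\frac{2t-\theta t^2}{\eta}-\kappa\|y\|_2^2+M\pi,\qquad \pi=\Big(\sum_iy_i\Big)^2+\sum_I\Big(w_I-\sum_{i\in I}y_i\Big)^2.$$
Let $\bar x=0$. Then $H(\bar x)=\{t\ge-\eta\}$ contains $C$.

We first construct a witness. Let $t$ be the mean-zero variable on $\{-\eta,1-\eta\}$. Let $y$ be uniform on the vectors $e_i-\frac1k\mathbf 1$, and set $w_I=\sum_{i\in I}y_i$. This random vector lies in $C$, has mean zero and satisfies $\pi=0$. From $\mathbb Et^2=\eta(1-\eta)$ and $\|y\|_2^2=1-1/k$ we get $\mathbb Eg\le0$, for every $M$.

Now consider a point of the cube $\lambda(C-C)=[-\lambda,\lambda]^n$ with $t\ge0$ and $\pi=0$. Its coordinates satisfy $\sum_i(y_i)_+=\sum_i(y_i)_-\le\lambda$, and hence $\|y\|_2^2\le2\lambda^2$. Also $2t-\theta t^2\ge0$. Thus $g\ge1-2\kappa\lambda^2>0$ at this point.

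By compactness, for large $M$ the function $g$ is positive on the whole half $t\ge0$ of the cube. All points of $F$ in the cube then have $t<0$, and so do their convex combinations. ∎

Let $N(C)$ be the set of points that the method does not cut off. That is, $N(C)$ consists of $S$ and all $\bar x\in C\setminus S$ that survive over $C\cap H(\bar x)$. Proposition 4 and Theorem 10 give the following.

**Corollary 12.** *For every quadratic $g$ and every compact convex $C$,*
$$\operatorname{conv}(F\cap C)\ \subseteq\ N(C)\ \subseteq\ \operatorname{conv}\big(F\cap(C+\lambda_*(C-C))\big).$$

For a box, the enlarged domain is the concentric box with sides $3+\sqrt6<5.45$ times as long. Whenever $F$ meets the enlarged domain in a convex set, $N(C)=S$. The method thus exploits hidden convexity without having to detect it.

The enlargement stays in the affine hull of $C$, so linear equations are preserved. Since the flanking points are zeros of $g$, Theorem 10 also applies to a constraint $g(x)=0$, after choosing the sign of $g$ so that $g(\bar x)>0$.

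There is also a criterion for exactness that needs no enlargement. Recall that $g$ is *pseudoconvex* on a set if, for all points $x,y$ in it, $g(y)<g(x)$ implies $\langle\nabla g(x),y-x\rangle<0$.

**Proposition 13.** *If $g$ is pseudoconvex on an open convex set containing $C$, then $N(C)=S$.*

*Proof.* Suppose that $\bar x\in C\setminus S$ survives, and normalize as in (1). For $w\in\ker u$ we have $g(\varepsilon w)=1+\varepsilon^2q(w)$, so pseudoconvexity gives $q(w)\ge0$. Lemma 8 then forces $\sigma>0$ and $q(z)\le-\sigma^2$.

Hence $g(tz)=1+2\sigma^2t+q(z)t^2$ has a strict maximum at $\tau=-\sigma^2/q(z)\in(0,1]$. The point $x=\tau z$ lies in $C$. It satisfies $g(0)<g(x)$ and $\langle\nabla g(x),-x\rangle=0$, a contradiction. ∎

We turn to Question 6. The *horizon* of $\bar x$ is the set $\Gamma$ of zeros of $g$ on the boundary of $H(\bar x)$. By Proposition 2, its points in $C$ are visible.

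**Theorem 14.** *Let $n\ge2$. Suppose that $q$ is positive definite on $\nabla g(\bar x)^\perp$ but takes a negative value on $\mathbb R^n$, and that $\Gamma\subseteq C$. Let $D\supseteq V_S(\bar x)$ be a compact intersection of halfspaces $\alpha^{\mathsf T}x\le\beta$, for each of which $q$ is not positive definite on $\alpha^\perp$. Then $\bar x$ lies in $D$ and survives over $D$.*

*In particular, if $Q$ has zero diagonal, this holds whenever each inequality defining $D$ omits at least one variable.*

*Proof.* Normalize as in (1). The assumptions imply $u\neq0$. Since $q$ is nondegenerate on $\ker u$, there is a vector $v$ with $u(v)=-1$ and $v^{\mathsf T}Qw=0$ for all $w\in\ker u$. As $q$ takes a negative value, $\theta=-q(v)$ is positive. For $w\in\ker u$ we have $g(v+w)=q(w)-1-\theta$. Therefore
$$\{v+w: w\in\ker u,\ q(w)\le1+\theta\}=\operatorname{conv}\Gamma\subseteq D.\tag{4}$$

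Let $s=\sqrt{1+1/\theta}>1$. We claim that $(1\pm s)v\in D$. Consider one of the inequalities $\alpha^{\mathsf T}x\le\beta$, and choose a nonzero $y\in\alpha^\perp$ with $q(y)\le0$. Then $y\notin\ker u$, so after scaling $y=v+w$ with $w\in\ker u$. It follows that $q(w)\le\theta$ and $\alpha^{\mathsf T}w=-\alpha^{\mathsf T}v$. By (4), both points $v\mp sw$ lie in $D$. Hence
$$\alpha^{\mathsf T}(1\pm s)v=\alpha^{\mathsf T}(v\mp sw)\le\beta,$$
which proves the claim.

The mean-zero random vector $X$ on $\{(1-s)v,(1+s)v\}$ satisfies $\mathbb Eg(X)=1-\theta(s^2-1)=0$, so it is a witness.

Finally, if $\alpha_j=0$ and $Q_{jj}=0$, then $e_j\in\alpha^\perp$ and $q(e_j)=0$. ∎

**Example 3.** Let $g(x)=1-f(x)$ with $f(x)=\sum_{i<j}x_ix_j$. Let $C$ be a box in the open positive orthant with a zero $x^*$ of $g$ in its interior. Since $\sqrt f$ is concave on the orthant, $g$ is pseudoconvex there. By Proposition 13, the polar halfspace lets us cut off every infeasible point of $C$.

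Here $Q=\frac12(I-\mathbf 1\mathbf 1^{\mathsf T})$ has one negative and $n-1$ positive eigenvalues, and $q(\bar x)<0$. So $q$ is positive definite on $(Q\bar x)^\perp=\nabla g(\bar x)^\perp$. The horizon is
$$\Gamma=\Big\{\frac{\bar x}{f(\bar x)}+w:\ w\perp Q\bar x,\ q(w)=\frac1{f(\bar x)}-1\Big\},$$
which shrinks to $x^*$ as $\bar x\to x^*$. Theorem 14 thus applies to every infeasible point near $x^*$. None of them is cut off by an underestimator, even if the domain is built from the exact convex hulls of all projections of the visible points onto $n-1$ coordinates. ∎

## 4 Applications to MINLP

We first check that a cutting plane method reaches $N(C)$. To minimize $d^{\mathsf T}x$ over $S$, let $x_j$ minimize it over $C$ and the cuts found so far. If $x_j\in N(C)$, stop. Otherwise, let $y_j$ be the Euclidean projection of $x_j$ onto $T(x_j)$ and add the cut
$$\langle y_j-x_j,x-y_j\rangle\ge0.$$
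It is valid by Proposition 4. If $T(x_j)$ or the relaxation is empty, then so is $S$, and we stop with the bound $+\infty$.

**Proposition 15.** *If the method does not stop, then every accumulation point of $(x_j)$ lies in $N(C)$. Consequently, the final or limiting bound is at least the minimum of $d^{\mathsf T}x$ over $F\cap(C+\lambda_*(C-C))$.*

*Proof.* We follow Kelley's argument [8]. For $l>j$, the point $x_l$ satisfies the $j$-th cut, so $\|x_l-x_j\|_2\ge\|y_j-x_j\|_2$. Along a subsequence with $x_j\to\hat x$, we therefore also have $y_j\to\hat x$.

Each $y_j$ is the mean of a random vector with at most $n+2$ values in $C\cap H(x_j)$ and with $\mathbb Eg\le0$. Pass to a further subsequence along which the values and their probabilities converge. The inequality defining $H$ is jointly continuous in $x$ and $\bar x$. So either $g(\hat x)\le0$, or the limit is a witness for $\hat x$ over $C\cap H(\hat x)$. The last claim follows from Corollary 12. ∎

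### 4.1 Branch and bound

Convex envelopes generally leave a gap on small boxes around an optimal solution. This gap is the source of the cluster problem [5]. In Example 1 with objective $x_1+x_2$, every box with $(1,1)$ in its interior contains points $(t,t)$, $t<1$, that survive over the bounding box of their visible points. Under the usual second-order conditions, the polar halfspace removes the gap.

**Theorem 16.** *Let $P$ be a polytope, and let $x^*$ be the unique minimizer of $d^{\mathsf T}x$ over $F\cap P$, with $g(x^*)=0$. Let $s_1,\dots,s_k$ be affine functions that are non-negative on $P$ and vanish at $x^*$. Suppose that*
$$d+\mu\nabla g(x^*)=\sum_i\nu_i\nabla s_i\qquad\text{with }\mu,\nu_1,\dots,\nu_k>0,$$
*and that $q$ is positive definite on $\{\nabla g(x^*),\nabla s_1,\dots,\nabla s_k\}^\perp$. Then there is $\delta>0$ such that, for every compact convex $C\subseteq P$ of diameter at most $\delta$,*
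$$d^{\mathsf T}x\ge d^{\mathsf T}x^*\qquad\text{for all }x\in N(C).$$

*Proof.* Otherwise there is a sequence of sets $C$ with diameters tending to zero, and points $\bar x\in N(C)$ with $d^{\mathsf T}\bar x<d^{\mathsf T}x^*$. Asymptotic notation refers to this sequence, and we do not normalize $g$.

Each $\bar x$ is infeasible and has a witness $X$. Some value of $X$ is feasible, so every accumulation point of the points $\bar x$ is optimal. Hence $\bar x\to x^*$.

By the second-order assumption and Finsler's lemma, there is $M>0$ such that the form
$$q(y)+M\langle\nabla g(x),y\rangle^2+M\sum_i\langle\nabla s_i,y\rangle^2\tag{5}$$
is positive definite in $y$ for $x=x^*$. It remains so for all $x$ near $x^*$.

Put $\varepsilon=\langle\nabla g(x^*),\bar x-x^*\rangle$, which tends to zero. The multiplier equation gives $\mu\varepsilon>\sum_i\nu_is_i(\bar x)$. Thus $\varepsilon>0$ and $s_i(\bar x)=O(\varepsilon)$. Using (5) at $x^*$, we get
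$$g(\bar x)=\varepsilon+q(\bar x-x^*)\ge\varepsilon-O(\varepsilon^2).$$
Therefore $s_i(\bar x)=O(g(\bar x))$ for every $i$.

A mean-zero variable $W\in[-\alpha,\beta]$ satisfies $\mathbb EW^2\le\alpha\beta$, because $(W+\alpha)(\beta-W)\ge0$. The mean-zero variables $\langle\nabla g(\bar x),X-\bar x\rangle$ and $\langle\nabla s_i,X-\bar x\rangle$ are bounded above by $o(1)$. Since $X\in H(\bar x)\cap P$, they are bounded below by $-2g(\bar x)$ and $-s_i(\bar x)$, respectively. Their second moments are therefore $o(g(\bar x))$. Now $\mathbb Eg(X)\le0$ and (5) at $\bar x$ give
$$0<g(\bar x)\le-\mathbb Eq(X-\bar x)\le o(g(\bar x)),$$
a contradiction. ∎

Together with Proposition 15, this shows that one finite subdivision of $P$ certifies optimality to every tolerance. Only the number of cuts depends on the tolerance.

### 4.2 A relaxation of polynomial size

Evaluating the envelope of a quadratic function is NP-hard in general, so we now replace it by a semidefinite relaxation. Let $C=\prod_i[l_i,r_i]$ with $l_i<r_i$, and let $h(x)\ge0$ be the inequality defining $H(\bar x)$. As in the reformulation-linearization technique [16], replace each product $x_ix_j$ by a variable $Y_{ij}$ in
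$$g(x)\le0,\qquad(x_i-l_i)(r_i-x_i)\ge0,\qquad(x_i-l_i)h(x)\ge0,\qquad(r_i-x_i)h(x)\ge0,$$
for $i=1,\dots,n$. Let $T_{\rm sdp}(\bar x)$ be the set of $x\in C$ for which the resulting system has a solution $Y\succeq xx^{\mathsf T}$.

This is the standard semidefinite relaxation with $2n$ additional linear inequalities. The set $T_{\rm sdp}(\bar x)$ is compact and convex, and it contains $V_S(\bar x)$. If $\bar x\notin T_{\rm sdp}(\bar x)$, then projecting $\bar x$ onto it gives a valid cut. It remains to study the case $\bar x\in T_{\rm sdp}(\bar x)$.

The construction is invariant under translating and scaling the variables. We may therefore assume (1) and $C-C=[-1,1]^n$. Write $u(x)=a^{\mathsf T}x$. If $\bar x$ is not $\lambda$-flanked, Lemma 7 gives
$$-\lambda^2q(w)\le\|w\|_\infty^2\qquad\text{for all }w\in a^\perp.\tag{6}$$

**Lemma 17.** *If $\bar x\in T_{\rm sdp}(\bar x)$ is not $\lambda$-flanked, then there is $Y_1\succeq0$ with $Y_1a=0$ and diagonal entries at most $\frac14$ such that*
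$$(\lambda-1)^2<\tfrac54-\lambda^2\langle Q,Y_1\rangle.$$

*Proof.* At $x=0$, the linearized system says that
$$Y\succeq0,\qquad\langle Q,Y\rangle\le-1,\qquad Y_{ii}\le-l_ir_i\le\tfrac14,\qquad z:=Ya\in C.$$
Let $\sigma^2=a^{\mathsf T}Ya$. If $\sigma=0$, then $Y_1=Y$ has the required properties.

Otherwise let $Y_1=Y-zz^{\mathsf T}/\sigma^2$. This matrix is positive semidefinite by the Cauchy–Schwarz inequality, and $Y_1a=0$. The number $t=\|z\|_\infty$ satisfies $0<t\le1$ and $t^2/\sigma^2\le\max_iY_{ii}\le\frac14$. Lemma 7 gives $-\lambda^2q(z)/\sigma^2<\frac14+2\lambda$. Hence
$$\lambda^2\le-\lambda^2\langle Q,Y\rangle<\tfrac14+2\lambda-\lambda^2\langle Q,Y_1\rangle,$$
which rearranges to the claim. ∎

#### 4.2.1 General quadratic constraints

We bound $\langle Q,Y_1\rangle$ by randomized rounding, following Nemirovski, Roos and Terlaky [13].

**Theorem 18.** *If $\bar x\in T_{\rm sdp}(\bar x)$, then $\bar x$ is $\lambda$-flanked for $\lambda=1+\frac12\sqrt{7+2\ln n}$.*

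*Proof.* Suppose not, and let $w$ be a centered Gaussian vector whose covariance is the matrix $Y_1$ of Lemma 17. Then $w\in a^\perp$ almost surely, and $\mathbb P(w_i^2>s)\le e^{-2s}$ for $s\ge0$. By (6),
$$-\lambda^2\langle Q,Y_1\rangle\le\mathbb E\|w\|_\infty^2\le\int_0^\infty\min\{1,ne^{-2s}\}\,ds=\frac{1+\ln n}2.$$
Lemma 17 gives $(\lambda-1)^2<(7+2\ln n)/4$, a contradiction. ∎

**Remark 19.** The order $\sqrt{\ln n}$ is optimal for this relaxation. Let the rows of $A\in\mathbb R^{n\times k}$ form a $\frac12$-net of the unit sphere with $n\le5^k$, so that $\|Ay\|_\infty\ge\frac12\|y\|_2$. Take $C=[-\frac12,\frac12]^n$, $\bar x=0$ and
$$g(x)=1-\tfrac4k\|A^+x\|_2^2+M\|x-AA^+x\|_2^2,$$
where $A^+$ is the pseudoinverse. The matrix $Y=\frac14AA^{\mathsf T}$ shows that $\bar x\in T_{\rm sdp}(\bar x)$. For $\lambda<\sqrt k/4$, the function $g$ is positive on the part of $[-\lambda,\lambda]^n$ in the range of $A$. It is then positive on the whole cube when $M$ is large.

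#### 4.2.2 Bipartite bilinear constraints

The constraint is *bipartite bilinear* if $q(x)=x_I^{\mathsf T}Ax_J$ for a partition $I\cup J$ of the variables. The linear part of $g$ is arbitrary.

For this class we use Grothendieck's inequality, see [1]. It states that for every real matrix $R$ and all vectors $v_i,w_j$ of Euclidean length at most one,
$$\sum_{i,j}R_{ij}\langle v_i,w_j\rangle\le K_G\max\{s^{\mathsf T}Rt:\|s\|_\infty,\|t\|_\infty\le1\},$$
where $K_G<1.783$ by [9].

**Theorem 20.** *Let $g$ be bipartite bilinear. If $\bar x\in T_{\rm sdp}(\bar x)$, then $\bar x$ is $\lambda$-flanked for*
$$\lambda=1+\sqrt{\tfrac32+K_G}<2.82.$$

*Proof.* Suppose not, and take $Y_1$ from Lemma 17. Write $a=a_I+a_J$, with the two summands supported on $I$ and $J$.

Let $y=Y_1a_I/\sqrt{a_I^{\mathsf T}Y_1a_I}$, or $y=0$ if the denominator vanishes. Put $Y_2=Y_1-yy^{\mathsf T}$. Then $Y_2\succeq0$ and $Y_2a_I=0$. From $Y_1a=0$ we get $a^{\mathsf T}y=0$ and $Y_2a=0$. So the range of $Y_2$ lies in $L=a_I^\perp\cap a_J^\perp$. Since $\|y\|_\infty\le\frac12$, inequality (6) gives
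$$-\lambda^2q(y)\le\tfrac14.$$

Define
$$\Pi x=x-\frac{a_I^{\mathsf T}x}{\|a_I\|_1}\operatorname{sign}(a_I)-\frac{a_J^{\mathsf T}x}{\|a_J\|_1}\operatorname{sign}(a_J),$$
where $\operatorname{sign}(0)=0$ and a term with zero denominator is omitted. This is a projection onto $L$ that acts separately on the two groups of variables, and $\|\Pi x\|_\infty\le2\|x\|_\infty$. Hence $-\lambda^2q(\Pi x)$ is again a bilinear form in $x_I$ and $x_J$. By (6), it is at most $4$ on $[-1,1]^n$.

The matrix $Y_2$ is the Gram matrix of vectors of length at most $\frac12$, and $\Pi Y_2\Pi^{\mathsf T}=Y_2$. Grothendieck's inequality therefore gives
$$-\lambda^2\langle Q,Y_2\rangle=-\lambda^2\langle\Pi^{\mathsf T}Q\Pi,Y_2\rangle\le\tfrac14\cdot4K_G=K_G.$$
Thus $-\lambda^2\langle Q,Y_1\rangle\le\frac14+K_G$. Lemma 17 yields $(\lambda-1)^2<\frac32+K_G$, a contradiction. ∎

### 4.3 Polynomial constraints

The polar halfspace is determined by $g(\bar x)$ and $\nabla g(\bar x)$. For cubic constraints there is no analogue of Theorem 10 in which finitely many normals are chosen from the domain and the second-order Taylor polynomial at $\bar x$. This remains so with the best right-hand sides valid for the visible points.

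**Example 4.** Let $C=[-1,1]^2$ and $\bar x=0$. Fix a finite set $\mathcal A$ of nonzero normals and a unit vector $e$ parallel to none of them. With $s=M\langle e,x\rangle$, let
$$g=\tfrac12(1-s)\big((1+x_1)^2+(1+s)^2+(x_1+s)^2\big)=1+x_1+x_1^2-s(x_1^2+x_1s+s^2).$$
The second-order Taylor polynomial at $\bar x$ does not depend on $e$ or $M$. The set $\{g\le0\}$ is the halfplane $s\ge1$, so $\bar x$ is not $\lambda$-flanked for any $\lambda$.

As $M\to\infty$, the visible points $C\cap\{s=1\}$ converge to the chord $C\cap e^\perp$. Every $\alpha\in\mathcal A$ has a positive maximum on this chord. So for large $M$, any domain obtained from $C$ by valid inequalities for $V_S(\bar x)$ with normals in $\mathcal A$ contains a fixed ball around $\bar x$.

Let $X$ equal $2e/M$ with probability $\frac13$ and $-e/M$ with probability $\frac23$. Then $\mathbb EX=0$ and $\mathbb Eg(X)\to-1$. Hence $\bar x$ survives over every such domain when $M$ is large. ∎

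## 5 Conclusions and outlook

For one quadratic constraint, visibility closes the gap between convexifying the function and convexifying the feasible set, up to an enlargement of the domain with the sharp factor $1+\sqrt{3/2}$. A single linear inequality, available from one gradient evaluation, is enough for this. Bounds and sparse projections of the visible points cannot take its place.

Our guarantees describe which points are separated. They do not bound the depth of an individual cut, and we have not tested the cuts computationally. Two further questions remain open. Is there a dimension-free guarantee for the intersection of two quadratic constraints? Can higher derivatives be used to choose a domain with such a guarantee for cubic constraints?
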